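\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gam}{Gamma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\Dtr}{\mathrm{D}_{\mathrm{tr}}}
\newcommand{\DB}{\mathrm{D}_{\mathrm{B}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Qbar}{\overline{Q}_0}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bGam}{\bm{\Gamma}}

\title{Projector tomography has no tradeoff between Jordan angles}
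\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in projector tomography, no Jordan angle can be improved by sacrificing the others. Suppose an algorithm receives $n$ copies of $P/r$, where $P\in\C^{d\times d}$ is a random rank-$r$ projector, and outputs a subspace of dimension $m$. For all $n,d,r,m$, its Jordan angles with $P$ jointly stochastically dominate those obtained from Keyl's measurement. In particular, the pretty good measurement is exactly optimal, in both trace and Bures distance, among algorithms that output projector states. We compute the distribution of the optimal angles and the sample complexity of each one. For example, when $r=o(d)$, finding a single vector within a fixed angle $\theta$ of $P$ takes $(1+o(1))\,rd\cot^2\theta$ copies, which is also enough to learn every direction of $P$. The main ingredient is an operator inequality that holds for every spectrum. It shows that Keyl's measurement is exactly optimal for principal component analysis of arbitrary mixed states.
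\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{projector tomography}, one is given $n$ copies of $\rho=P/r$, where $P\in\C^{d\times d}$ is an unknown rank-$r$ projector, and must produce a projector $Q$ close to $P$. We allow $Q$ to have any prescribed rank $m$. The relative position of $P$ and $Q$ is described by their \emph{Jordan angles}
\[
0\le\theta_1\le\dots\le\theta_{\min(m,r)}\le\pi/2,
\]
where $\cos^2\theta_j$ is the $j$-th largest eigenvalue of $QPQ$. When $m=r$, the trace and Bures distances between $P/r$ and $Q/r$ are given by
\begin{equation}\label{eq:dist}
\Dtr=\frac1r\sum_j\sin\theta_j,\qquad \DB^2=\frac2r\sum_j(1-\cos\theta_j).
\end{equation}

Scharnhorst, Spilecki, and Wright~\cite{SSW25} used this problem to show that rank-$r$ tomography in trace distance requires $\Omega(rd/\varepsilon^2)$ copies. This improved the bound of Haah et al.~\cite{HHJ16} and matched the algorithm of O'Donnell and Wright~\cite{OW16}. Their proof first controls the average of the $\cos^2\theta_j$. That leaves open the possibility of a lopsided algorithm, which makes most angles tiny and gives up on the rest, and they handle it with a separate ``bootstrapping'' reduction. The reduction does not say whether being lopsided is ever useful. We ask:
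\begin{quote}
\emph{Can an algorithm make some Jordan angles smaller by letting the others grow?}
\end{quote}
In the extreme case, the algorithm only wants one vector close to the range of $P$. There are reasons to expect a discount. A vector has $O(d)$ parameters, where $P$ has on the order of $rd$. Moreover, if $P$ is promised to be diagonal, then one copy reveals such a vector.

Nevertheless, the answer is no, for every value of the parameters. Keyl's measurement~\cite{Key06} returns an ordered orthonormal basis of $\C^d$. Let $\K_m$ be the algorithm which outputs the projector onto the first $m$ vectors of this basis.

\begin{theorem}[No tradeoff between Jordan angles]\label{thm:main}
Let $\bm P$ be a Haar random rank-$r$ projector. Let $\mathcal A$ be any algorithm which, given $n$ copies of $\bm P/r$, outputs a rank-$m$ projector. Write $\bth$ for the vector of Jordan angles achieved by $\mathcal A$, and $\bth^*$ for the vector achieved by $\K_m$ with $n$ copies. Then these two random vectors can be coupled so that, with probability one,
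\[
\bth_j\ \ge\ \bth_j^*\qquad\text{for all } j.
\]
\end{theorem}

The distribution of $\bth^*$ is the same for every input $P$. Hence $\K_m$ is optimal, both on average and in the worst case, for every loss which is nondecreasing in the angles. When $m=r$, this includes the expected trace and Bures distances, and the probability that either exceeds a given $\varepsilon$. In this case $\K_r$ coincides with the pretty good measurement (PGM) of~\cite{SSW25}. That work proves that the PGM is optimal up to constant factors for a range of ranks, and leaves its exact optimality as an unproved belief. Theorem~\ref{thm:main} confirms this belief among algorithms that output projector states.

The case $m=r=1$ is due to Hayashi~\cite{Hay98}. For mixed states, exactly optimal measurements are known for qubits~\cite{BBG06}. In higher dimensions, the closest result we know is that of Grootveld, Maloney, Pollack, and Wu~\cite{GMPW26}. They show that Keyl's algorithm has the best large deviation exponent among consistent covariant algorithms, as $n\to\infty$ with $d$ fixed. Theorem~\ref{thm:main} compares entire distributions at every finite $n$. We note that Keyl's measurement was recently shown to have an efficient implementation~\cite{WVGL26}.

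\subsection{The cost of each angle}

Theorem~\ref{thm:main} reduces lower bounds to the analysis of one algorithm, and this algorithm has an exact random matrix description. Below, a \emph{Gaussian matrix} has independent standard complex Gaussian entries.

\begin{theorem}[The distribution of the optimal angles]\label{thm:law}
Let $\bGam_0\in\C^{r\times r}$ and $\bGam\in\C^{(d-r)\times r}$ be Gaussian matrices and let $\bm\gamma\sim\Gam(n+1)$, all independent. Set
\[
\bm S=\sqrt{\bm\gamma/r}\cdot I+\bGam_0-\frac{\tr\bGam_0}{r}\cdot I.
\]
For $m=r$, the numbers $\tan\bth_j^*$ are jointly distributed as the singular values of $\bGam\bm S^{-1}$.
\end{theorem}

Roughly, $n$ copies of $P/r$ are worth one look at an orthonormal basis of $P$, scaled by $\sqrt{n/r}$ and corrupted by Gaussian noise. Proposition~\ref{prop:law} gives the distribution for general $m$. For subspaces of small dimension, it implies that all of the angles cross any given level together.

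\begin{theorem}[One vector costs as much as the whole subspace]\label{thm:threshold}
Let $0<\theta<\pi/2$ and $0<\eta<1$. Set $\kappa=(\eta/50)^2\, d\cdot\min(1,\cot^2\theta)$, and suppose $m,r\le\kappa$.
\begin{itemize}
\item[(i)] If $n\le(1-\eta)\,rd\cot^2\theta$, then on a Haar random input, every algorithm has $\Pr[\bth_1\le\theta]\le 8e^{-\kappa}$.
\item[(ii)] If $n\ge(1+\eta)\,rd\cot^2\theta$, then $\K_m$ makes every angle at most $\theta$ with probability at least $1-8e^{-\kappa}$.
\end{itemize}
\end{theorem}

For larger subspaces the angles spread out, and we determine the cost of each one.

\begin{theorem}[The sample complexity of the $j$-th angle]\label{thm:each}
There is a constant $c>0$ such that the following holds. Let $1\le j\le\min(m,r)$ and $k=d-m-r+j$. If $k\le0$, then $\theta_j$ is always zero. Otherwise, set
\[
\omega=\frac{j+k}{\sqrt{d-|m-r|}}.
\]
For $0<\varepsilon\le c\,\omega/\sqrt d$, the number of copies necessary and sufficient to guarantee $\sin\bth_j\le\varepsilon$ with probability $99\%$ is $\Theta(r\omega^2/\varepsilon^2)$.
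\end{theorem}

For example, taking $m=j=1$ shows that finding one vector at distance at most $\varepsilon$ from the range of $P$ costs $\Theta(r(d-r)/\varepsilon^2)$ copies. Taking $m=r$ settles projector tomography at every rank.

\begin{corollary}[Projector tomography at every rank]\label{cor:ranks}
Let $s=\min(r,d-r)$, and let $c'>0$ be a small enough constant. The sample complexity of rank-$r$ projector tomography is $\Theta(s^2d/(r\varepsilon^2))$ in trace distance for $\varepsilon\le c's/r$, and $\Theta(sd/\varepsilon^2)$ in Bures distance for $\varepsilon\le c'\sqrt{s/r}$. This holds even if the output may be an arbitrary state.
\end{corollary}

For $r\le d/2$, this recovers the lower bounds of~\cite{SSW25} without bootstrapping. For $r$ close to $d$, the two distances separate, by a factor of order $d$ at $r=d-1$. So at high rank, no reduction can convert trace distance learning into Bures distance learning with constant overhead.

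\subsection{Arbitrary mixed states}

We derive Theorem~\ref{thm:main} from a result about principal component analysis. For a state $\rho$ and a rank-$m$ projector $Q$, the \emph{Ritz values} $x_1\ge\dots\ge x_m$ are the eigenvalues of $Q\rho Q$ on the range of $Q$. They measure how much of $\rho$ the subspace captures, and they are all maximized when $Q$ projects onto the top $m$ eigenvectors of $\rho$.

\begin{theorem}[Keyl's measurement maximizes every Ritz value]\label{thm:ritz}
Let $\brho$ have any fixed spectrum and a Haar random eigenbasis. Let $\mathcal A$ be any algorithm which, given $\brho^{\otimes n}$, outputs a rank-$m$ projector. Then the Ritz values $\bm x$ achieved by $\mathcal A$ and the Ritz values $\bm x^*$ achieved by $\K_m$ can be coupled so that $\bm x_j\le\bm x_j^*$ for all $j$, with probability one.
\end{theorem}

Here $\mathcal A$ may depend on the spectrum, although $\K_m$ does not. When $\rho=P/r$ we have $x_j=\cos^2\theta_j/r$ for $j\le\min(m,r)$, and so Theorem~\ref{thm:main} is a special case.

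Upper bounds for principal component analysis with Keyl's measurement were proved in~\cite{OW16,OW17}. Theorem~\ref{thm:ritz} lets us prove lower bounds for each individual spectrum. As an illustration, we find the sharp cost of an approximate top eigenvector, with no assumption on the spectral gap.

\begin{theorem}[Finding a top eigenvector]\label{thm:top}
Consider any sequence of instances with $d\,\|\rho\|\to\infty$ and $n\|\rho\|/d\to\tau\in(0,\infty)$. The output $\ket{\bm v}$ of $\K_1$ satisfies
\[
\frac{\bra{\bm v}\rho\ket{\bm v}}{\|\rho\|}\longrightarrow\frac{\tau}{1+\tau}\qquad\text{in probability}.
\]
If the eigenbasis is Haar random, then any algorithm, even one which knows the spectrum, exceeds this limit by a fixed positive amount with probability $o(1)$.
\end{theorem}

Our exact optimality statements concern algorithms which output a subspace. We do not claim exact optimality among algorithms which output a general density matrix.

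\subsection{Proof outline}

\paragraph{Step 1: an eigenvector problem.}
Fix a nondecreasing payoff $f$ of the Ritz values, and let $Q_0$ project onto the first $m$ coordinates. As usual in covariant estimation~\cite{Hol11}, the best payoff is governed by the operator
\[
T=\E\big[f(\text{Ritz values of }\brho\text{ on }Q_0)\cdot\brho^{\otimes n}\big].
\]
Keyl's measurement is optimal if, in each irrep of $U(d)$, the highest weight vector is a top eigenvector of $T$. For pure states one can diagonalize $T$ and check this. In general, the symmetries of $T$ do not determine its eigenvectors, because restricting an irrep to $U(m)\times U(d-m)$ produces multiplicities.

\paragraph{Step 2: raising never hurts.}
Let $J_{ij}$ be the operator which changes one tensor factor from $\ket j$ to $\ket i$. Our main technical result is the inequality
\begin{equation}\label{eq:key}
\sum_{i\le m<j}J_{ij}^\dagger\,(TJ_{ij}-J_{ij}T)\ \succeq\ 0 .
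\end{equation}
It says that, on average, moving one tensor factor into $Q_0$ does not decrease the payoff. It forces the top eigenspace of $T$ to be closed under raising operators, and hence to contain the highest weight vector. To prove~\eqref{eq:key}, we integrate by parts, which gives one term for each eigenvector of $Q_0\brho Q_0$. We then average over the phase of that eigenvector, which turns its term into a sum of squares. A similar use of circular symmetry, in Gaussian space, appears in the correlation inequality of Barthe and Cordero-Erausquin~\cite{BC22}.

\paragraph{Step 3: a Gaussian model.}
The likelihood in Keyl's measurement is a product of leading principal minors. If $P$ is written as the column span of a triangular Gaussian matrix, then this likelihood only affects the diagonal entries. The angles therefore become singular values of an explicit random matrix, which we estimate directly.

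\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item Boldface marks random variables, $\|\cdot\|$ is the operator norm, and $[A,B]=AB-BA$.
\item We assume $1\le m,r\le d-1$, and set $a=\min(m,r)$, $M=\max(m,r)$, and $b=d-M$.
\item $Q_0=\sum_{i\le m}\kb ii$ and $\Qbar=I-Q_0$.
\item An algorithm is a POVM on $(\C^d)^{\otimes n}$ whose outcomes are its outputs.
\item A standard complex Gaussian has $\E|\bm z|^2=1$, and $\Gam(k)$ has density proportional to $y^{k-1}e^{-y}$.
\item If $X$ has $q$ columns, its singular values $\sigma_1(X)\le\dots\le\sigma_q(X)$ are the square roots of the eigenvalues of $X^\dagger X$, in \emph{increasing} order.
\end{itemize}

\subsection{Probability}

\begin{lemma}[Strassen's theorem~\cite{Str65,KKO77}]\label{lem:strassen}
Let $\bm x,\bm y\in\mathbb R^m$ be random vectors. Suppose $\E f(\bm x)\le\E f(\bm y)$ for every bounded continuous $f$ which is nondecreasing in each coordinate. Then they can be coupled so that $\bm x_j\le\bm y_j$ for all $j$, with probability one.
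\end{lemma}

\begin{lemma}[Extreme singular values]\label{lem:gauss}
Let $\bGam\in\C^{p\times q}$ be Gaussian and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all $q$ singular values of $\bGam$ are within $\sqrt{2q}+t$ of $\sqrt p$.
\end{lemma}

\begin{proof}
This holds for a real $p\times2q$ matrix $\bm X$ with independent $N(0,1)$ entries, by~\cite[Theorem II.13]{DS01}. We can write $\bGam=\bm XV$, where $V=\frac1{\sqrt2}\binom{I}{\mathrm iI}$ is an isometry. So the singular values of $\bGam$ lie between the extreme singular values of $\bm X$.
\end{proof}

\subsection{Representation theory}

The following facts can be found in~\cite{GW09,OW16}. By Schur--Weyl duality, there is a basis of $(\C^d)^{\otimes n}$ in which, for every matrix $X$,
\[
X^{\otimes n}\cong\bigoplus_{\lambda}I_{\dim(\lambda)}\otimes\nu_\lambda(X).
\]
Here $\lambda$ ranges over the partitions of $n$ with at most $d$ rows, and $(\nu_\lambda,V_\lambda^d)$ is the corresponding irrep of $U(d)$. The projector $\Pi_\lambda$ onto the $\lambda$ block is a linear combination of permutations, with coefficients independent of $d$. The character $s_\lambda(X)=\tr\nu_\lambda(X)$ is a Schur polynomial in the eigenvalues of $X$, and
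\begin{equation}\label{eq:dim}
\dim V_\lambda^d=s_\lambda(1^d)=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}=\frac{\dim(\lambda)}{n!}\prod_{i=1}^d\frac{(\lambda_i+d-i)!}{(d-i)!}.
\end{equation}
\emph{Weak Schur sampling} measures $\{\Pi_\lambda\}$. On $\rho^{\otimes n}$, it returns $\lambda$ with probability $\dim(\lambda)s_\lambda(\rho)$, which is zero if $\lambda$ has more than $\mathrm{rank}(\rho)$ rows.

Write $J(X)=\sum_{\ell=1}^nI^{\otimes(\ell-1)}\otimes X\otimes I^{\otimes(n-\ell)}$ and $J_{ij}=J(\kb ij)$. These operators are derivatives of tensor powers, so they act on each $V_\lambda^d$. Up to phase, there is a unique unit vector $\ket{v_\lambda}\in V_\lambda^d$ which is annihilated by every $J_{ij}$ with $i<j$. This is the \emph{highest weight vector}. If $X_{[k]}$ is the leading $k\times k$ submatrix of $X$ and $\lambda_{d+1}=0$, then
\[
\bra{v_\lambda}\nu_\lambda(X)\ket{v_\lambda}=\Delta_\lambda(X):=\prod_{k=1}^d\det(X_{[k]})^{\lambda_k-\lambda_{k+1}}.
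\]
By Schur's lemma, for Haar random $\bm U$,
\begin{equation}\label{eq:avg}
\E\Delta_\lambda(\bm U^\dagger X\bm U)=s_\lambda(X)/s_\lambda(1^d).
\end{equation}

\subsection{Keyl's measurement}

\begin{definition}[The algorithm $\K_m$]
Perform weak Schur sampling. On outcome $\lambda$, measure $V_\lambda^d$ with the POVM
\[
\big\{s_\lambda(1^d)\cdot\nu_\lambda(U)\kb{v_\lambda}{v_\lambda}\nu_\lambda(U)^\dagger\,\mathrm dU\big\},
\]
where $\mathrm dU$ is the Haar measure on $U(d)$. On outcome $U$, output $UQ_0U^\dagger$.
\end{definition}

Given $\lambda$, the outcome $\bm U$ has density proportional to $\Delta_\lambda(U^\dagger\rho U)$. So the distribution of $\bm U^\dagger\rho\,\bm U$, and hence of the Ritz values, depends only on the spectrum of $\rho$.

\begin{lemma}
On rank-$r$ projector states, $\K_r$ has the same output distribution as the PGM of~\cite{SSW25}.
\end{lemma}

\begin{proof}
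Let $\lambda$ have at most $r$ rows. The range of $\nu_\lambda(Q_0)$ is an irrep of $U(r)$ of dimension $s_\lambda(1^r)$, and it contains $\ket{v_\lambda}$. Replacing $U$ by $U(V\oplus I)$ with $V\in U(r)$ does not change the output. Averaging over $V$ turns the POVM element into $\frac{s_\lambda(1^d)}{s_\lambda(1^r)}\nu_\lambda(UQ_0U^\dagger)\,\mathrm dU$, which is the element of the PGM.
\end{proof}

\section{Optimality of Keyl's measurement}

This section proves Theorem~\ref{thm:ritz}, and with it Theorem~\ref{thm:main}. Let $\brho$ have a fixed spectrum and a Haar random eigenbasis. Call a function $F$ on $m\times m$ Hermitian matrices a \emph{smooth payoff} if it is smooth, real valued, invariant under unitary conjugation, and satisfies $F(A)\le F(B)$ whenever $A\preceq B$. Fix a smooth payoff, and define
\[
T=\E\big[F(\brho_{[m]})\cdot\brho^{\otimes n}\big]\cong\bigoplus_\lambda I_{\dim(\lambda)}\otimes T_\lambda .
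\]

\subsection{Warm up: one vector and a pure state}

Suppose $\brho=\kb{\bm u}{\bm u}$ and $m=1$, as in~\cite{Hay98}. Then $T$ is supported on the symmetric subspace. For each $k$, the symmetric tensors with exactly $k$ factors orthogonal to $\ket1$ form an irrep of $U(1)\times U(d-1)$, on which $T$ acts as a scalar $t_k$. The overlap $|\langle1|\bm u\rangle|^2$ has density proportional to $(1-x)^{d-2}$, and the squared norm of $\ket u^{\otimes n}$ in this irrep is proportional to $x^{n-k}(1-x)^k$. Therefore
\[
t_k=\binom{n+d-1}{n}^{-1}\E F(\bm x),\qquad\bm x\sim\mathrm{Beta}(n-k+1,\,d-1+k).
\]
These distributions decrease stochastically with $k$, so $t_0\ge t_1\ge\dots\ge t_n$, and $\ket1^{\otimes n}$ is a top eigenvector. Since $J_{1j}$ lowers $k$ by one for $j>1$, the inequalities $t_{k-1}\ge t_k$ are equivalent to~\eqref{eq:key}. The latter form makes sense even when $T$ cannot be diagonalized explicitly.

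\subsection{The general case}

We begin with a statement about a single fixed state.

\begin{lemma}[Phase averaging]\label{lem:phase}
Let $\rho\succeq0$, and let $\ket e$ be a unit eigenvector of $Q_0\rho Q_0$ in the range of $Q_0$. Set $V_\phi=I+(e^{\mathrm i\phi}-1)\kb ee$ and $Y=\Qbar\rho\kb ee$. Then
\[
\int_0^{2\pi}V_\phi^{\otimes n}\cdot J(Y)\rho^{\otimes n}\cdot(V_\phi^\dagger)^{\otimes n}\,\frac{\mathrm d\phi}{2\pi}\ \succeq\ 0 .
\]
\end{lemma}

\begin{proof}
Let $x=\bra e\rho\ket e$. If $x=0$, then $\rho\ket e=0$ and $Y=0$. Otherwise, set $\ket w=\rho\ket e/\sqrt x$ and $R=\rho-\kb ww$. By Cauchy--Schwarz $R\succeq0$, and also $R\ket e=0$. Because $\ket e$ is an eigenvector of $Q_0\rho Q_0$,
\[
\ket w=\ket{w_0}+\ket{w_1},\qquad\text{where }\ket{w_0}=\sqrt x\,\ket e\text{ and }\ket{w_1}=\Qbar\ket w .
\]
Now $Y=\sqrt x\,\kb{w_1}e$, so $YR=0$ and $Y\ket w=x\ket{w_1}$.

For $S\subseteq[n]$, expand $\ket w^{\otimes S}=\sum_k\ket{\Omega_{S,k}}$, where $\ket{\Omega_{S,k}}$ collects the terms with exactly $k$ factors of $\ket{w_1}$. Replacing one factor of $\ket w^{\otimes S}$ by $\ket{w_1}$ and summing over its position gives $\sum_kk\ket{\Omega_{S,k}}$. Thus, expanding $\rho^{\otimes n}=(\kb ww+R)^{\otimes n}$,
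\[
J(Y)\rho^{\otimes n}=x\sum_{S\subseteq[n]}\sum_{k,k'}k\cdot\kb{\Omega_{S,k}}{\Omega_{S,k'}}\otimes R^{\otimes([n]\setminus S)} .
\]
The unitary $V_\phi$ commutes with $R$, fixes $\ket{w_1}$, and multiplies $\ket{w_0}$ by $e^{\mathrm i\phi}$. So conjugation multiplies the $(k,k')$ term by $e^{\mathrm i(k'-k)\phi}$. Only the terms with $k=k'$ survive the integral, and each of them is PSD.
\end{proof}

\begin{proposition}[Raising never hurts]\label{prop:key}
We have $D:=\sum_{i\le m<j}J_{ij}^\dagger\,[T,J_{ij}]\succeq0$.
\end{proposition}

\begin{proof}
Let $G(\rho)$ be the gradient of $F$ at $\rho_{[m]}$, padded with zeros to a $d\times d$ matrix. Since $F$ is monotone, $G(\rho)\succeq0$. Since $F$ is unitarily invariant,
\begin{equation}\label{eq:equiv}
G(V\rho V^\dagger)=VG(\rho)V^\dagger\qquad\text{for }V\in U(m)\oplus I .
\end{equation}
Taking $V=\exp(\mathrm itQ_0\rho Q_0)$, which leaves $\rho_{[m]}$ unchanged, shows that $G(\rho)$ commutes with $Q_0\rho Q_0$. Hence $G(\rho)=\sum_{\ell=1}^mg_\ell\kb{e_\ell}{e_\ell}$, where $g_\ell\ge0$ and each $\ket{e_\ell}$ is an eigenvector as in Lemma~\ref{lem:phase}.

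Let $X$ be anti-Hermitian. Replacing $\brho$ by $e^{tX}\brho e^{-tX}$ does not change $T$. Differentiating at $t=0$ gives
\[
[T,J(X)]=\E\big[\tr\big(G(\brho)[X,\brho]\big)\cdot\brho^{\otimes n}\big].
\]
Both sides are complex linear in $X$, so this holds for all matrices $X$. For $X=\kb ij$ with $i\le m<j$, the trace equals $\bra j\brho\,G(\brho)\ket i$, because $\bra jG(\brho)=0$. Multiplying on the left by $J_{ij}^\dagger=J(\kb ji)$ and summing, we get
\[
D=\E\big[J\big(\Qbar\,\brho\,G(\brho)\big)\cdot\brho^{\otimes n}\big].
\]

Let $\mathcal T$ be the map which conjugates by $V^{\otimes n}$ and averages over Haar random $V\in U(m)\oplus I$. By~\eqref{eq:equiv} and the unitary invariance of $\brho$, we may apply $\mathcal T$ inside this expectation without changing it. For each fixed $\rho$,
\[
\mathcal T\Big(J\big(\Qbar\rho\,G(\rho)\big)\rho^{\otimes n}\Big)=\sum_\ell g_\ell\cdot\mathcal T\Big(J\big(\Qbar\rho\kb{e_\ell}{e_\ell}\big)\rho^{\otimes n}\Big).
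\]
The unitaries $V_\phi$ associated with $\ket{e_\ell}$ lie in $U(m)\oplus I$. So in the $\ell$-th term we may average over $\phi$ before applying $\mathcal T$. The result is PSD by Lemma~\ref{lem:phase}.
\end{proof}

\begin{corollary}\label{cor:top}
For every $\lambda$, the vector $\ket{v_\lambda}$ is an eigenvector of $T_\lambda$ with the largest eigenvalue.
\end{corollary}

\begin{proof}
Let $t_\lambda$ be the largest eigenvalue of $T_\lambda$, and $\mathcal W\subseteq V_\lambda^d$ its eigenspace. For $\ket\psi\in\mathcal W$, Proposition~\ref{prop:key} gives
\[
0\le\sum_{i\le m<j}\bra\psi J_{ij}^\dagger\,(T_\lambda-t_\lambda I)\,J_{ij}\ket\psi .
\]
Since $T_\lambda-t_\lambda I\preceq0$, every term is zero. Thus $J_{ij}\ket\psi\in\mathcal W$ whenever $i\le m<j$.

Next, $T$ commutes with $V^{\otimes n}$ for all $V\in U(m)\times U(d-m)$. So it commutes with $J_{ij}$ when $i,j\le m$ or $i,j>m$. We conclude that $\mathcal W$ is closed under every $J_{ij}$ with $i<j$. Each of these operators strictly decreases the sum of the indices of a standard basis tensor, so every long enough product of them is zero. Hence some nonzero vector of $\mathcal W$ is annihilated by all of them, and this vector is a multiple of $\ket{v_\lambda}$.
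\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ritz}]
A smooth payoff depends only on eigenvalues, so we may regard it as a function of the Ritz values $x(\rho,Q)$. For $Q=UQ_0U^\dagger$, unitary invariance gives
\[
T_Q:=\E\big[F(x(\brho,Q))\cdot\brho^{\otimes n}\big]=U^{\otimes n}T(U^\dagger)^{\otimes n}\preceq\sum_\lambda t_\lambda\Pi_\lambda .
\]
If $\mathcal A$ uses the POVM $N$, then
\[
\E F(\bm x)=\int\tr\big(N(\mathrm dQ)\,T_Q\big)\le\sum_\lambda t_\lambda\dim(\lambda)\,s_\lambda(1^d).
\]
For $\K_m$, the same integral equals $\sum_\lambda\dim(\lambda)s_\lambda(1^d)\bra{v_\lambda}T_\lambda\ket{v_\lambda}$. By Corollary~\ref{cor:top}, this meets the upper bound. So $\E F(\bm x)\le\E F(\bm x^*)$.

Now let $f:\mathbb R^m\to\mathbb R$ be bounded, continuous, and nondecreasing in each coordinate. Set $F_\delta(A)=\E f(\mathrm{spec}(A+\delta\bm H))$, where $\bm H$ is drawn from the Gaussian unitary ensemble and the spectrum is sorted in decreasing order. This function is smooth, being a Gaussian convolution. It is unitarily invariant, and it is monotone by Weyl's inequality. Letting $\delta\to0$, dominated convergence gives $\E f(\bm x)\le\E f(\bm x^*)$. Lemma~\ref{lem:strassen} now supplies the coupling.
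\end{proof}

\section{The distribution of the optimal angles}

In this section and the next, the input is a fixed projector state $P/r$.

\subsection{A triangular model}

\begin{definition}
Let $\blam$ be the outcome of weak Schur sampling on $(P/r)^{\otimes n}$. Given $\blam$, let $\bm B\in\C^{d\times r}$ have independent entries as follows. Entries above the diagonal are zero. Entries below it are standard complex Gaussians. The diagonal entries are positive, with $\bm B_{ii}^2\sim\Gam(\blam_i+r-i+1)$. Let $\bm L_m$ be the top left $m\times a$ block of $\bm B$.
\end{definition}

\begin{proposition}[The angles of $\K_m$]\label{prop:law}
Let $\bGam\in\C^{b\times a}$ be Gaussian and independent of $\bm L_m$. The numbers $\tan\bth_j^*$ are jointly distributed as the singular values of $\bGam\,(\bm L_m^\dagger\bm L_m)^{-1/2}$.
\end{proposition}

\begin{proof}
Condition on $\blam=\lambda$. The angles between $P$ and $\bm UQ_0\bm U^\dagger$ are the angles between $\bm P'=\bm U^\dagger P\bm U$ and $Q_0$. With respect to the Haar measure on projectors, $\bm P'$ has density proportional to $\Delta_\lambda$. We first show that the projector onto the column span of $\bm B$ has this distribution.

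Let $\bm Z\in\C^{d\times r}$ be Gaussian, with polar decomposition $\bm Z=\bm V\bm H^{1/2}$. Then $\bm V$ is a Haar random isometry, $\bm H$ is independent of $\bm V$, and the distribution of $\bm H$ is unitarily invariant. By Schur's lemma, $\E\bm H^{\otimes n}=\sum_\mu c_\mu\Pi_\mu$ for some constants $c_\mu>0$. Conjugating by $\bm V^{\otimes n}$ gives
\[
\E\big[\Delta_\lambda(\bm Z\bm Z^\dagger)\mid\bm V\big]=c_\lambda\,\Delta_\lambda(\bm V\bm V^\dagger).
\]
So if we reweight the distribution of $\bm Z$ by $\Delta_\lambda(ZZ^\dagger)$, its column span is distributed as $\bm P'$.

Applying Gram--Schmidt to the first $r$ rows writes $\bm Z=\bm Z'\bm V_0$, where $\bm V_0\in U(r)$ and $\bm Z'$ is lower triangular with positive diagonal. This is the Bartlett decomposition. Before reweighting, the entries of $\bm Z'$ are independent, those below the diagonal are standard complex Gaussians, and $(\bm Z'_{ii})^2\sim\Gam(r-i+1)$. The weight is $\Delta_\lambda(ZZ^\dagger)=\prod_i(Z'_{ii})^{2\lambda_i}$. So after reweighting, $\bm Z'$ is distributed as $\bm B$.

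It remains to compute the angles. Suppose a subspace is the column span of $\binom L\Gamma$, where $L$ consists of the first $m$ rows and $W=L^\dagger L$ is invertible. Then the $\cos^2\theta_j$ are the eigenvalues of $(W+\Gamma^\dagger\Gamma)^{-1}W$, so the $\tan^2\theta_j$ are the eigenvalues of $W^{-1}\Gamma^\dagger\Gamma$. This proves the case $m\ge r$.

For $m<r$, write
\[
\bm B=\begin{pmatrix}\bm L_m&0\\\bm Y&\bm Y'\end{pmatrix}.
\]
Let $\bm R$ be the projector in $\C^{d-m}$ onto the orthogonal complement of the columns of $\bm Y'$. It has rank $d-r=b$. The column span of $\bm B$ is the orthogonal sum of the spans of $\binom0{\bm Y'}$ and $\binom{\bm L_m}{\bm R\bm Y}$, and $Q_0$ annihilates the first of these. The block $\bm Y$ is Gaussian and independent of $(\bm L_m,\bm Y')$. So in an orthonormal basis of the range of $\bm R$, the matrix $\bm R\bm Y$ is a $b\times m$ Gaussian matrix independent of $\bm L_m$. The previous paragraph now applies.
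\end{proof}

\subsection{Averaging over the Young diagram}

When $m=r$, the diagram $\blam$ can be eliminated. The outcome is what one would expect from applying Hayashi's measurement to a random purification of $P/r$, as in~\cite{PSTW25}. We verify it directly.

\begin{lemma}\label{lem:S}
The singular values of $\bm L_r$ have the same joint distribution as those of the matrix $\bm S$ in Theorem~\ref{thm:law}.
\end{lemma}

\begin{proof}
Let $\bm Z\in\C^{r\times r}$ be Gaussian. By the Bartlett decomposition, given $\lambda$, the singular values of $\bm L_r$ are distributed as those of $\bm Z$ reweighted by $\Delta_\lambda(ZZ^\dagger)$. By~\eqref{eq:dim}, the normalizing constant is
\[
\E\Delta_\lambda(\bm Z\bm Z^\dagger)=\prod_{i=1}^r\frac{(\lambda_i+r-i)!}{(r-i)!}=\frac{n!\,s_\lambda(1^r)}{\dim(\lambda)} .
\]
Averaging a weight over $Z\mapsto\bm UZ$, with $\bm U\in U(r)$ Haar random, does not change the resulting distribution of singular values. We do this using~\eqref{eq:avg}, and then average over $\lambda$, which has probability $\dim(\lambda)s_\lambda(1^r)/r^n$. The weight becomes
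\[
\frac1{n!\,r^n}\sum_\lambda\frac{\dim(\lambda)^2\,s_\lambda(ZZ^\dagger)}{s_\lambda(1^r)}=\frac1{n!\,r^n}\E|\tr(\bm UZ)|^{2n}.
\]
The equality is Schur orthogonality, applied to $\tr(UZ)^n=\sum_\lambda\dim(\lambda)\tr(\nu_\lambda(U)\nu_\lambda(Z))$.

Undoing the average over $\bm U$, we may instead use the weight $|g|^{2n}/n!$, where $g=\tr(Z)/\sqrt r$. Before reweighting, $\bm g$ is a standard complex Gaussian independent of the traceless part of $\bm Z$. Reweighting makes $|\bm g|^2\sim\Gam(n+1)$ and changes nothing else. Multiplying $\bm Z$ by a phase to make $\bm g$ positive gives a matrix distributed as $\bm S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The distribution of $\bGam$ is invariant under right multiplication by unitaries. So the distribution of the singular values of $\bGam X^{-1}$ depends only on the singular values of $X$. Now combine Proposition~\ref{prop:law} and Lemma~\ref{lem:S}.
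\end{proof}

\section{The sample complexity of each angle}

We first show that $\bm L_m$ behaves like the scalar $\sqrt{n/r}$.

\begin{lemma}\label{lem:sandwich}
Let $t\ge0$ and $\xi=10\sqrt M+4t$. In the model of Proposition~\ref{prop:law}, with probability at least $1-6e^{-t^2/2}$, every $j$ satisfies
\[
\frac{\sigma_j(\bGam)}{\sqrt{n/r}+\xi}\ \le\ \tan\bth_j^*\ \le\ \frac{\sigma_j(\bGam)}{\sqrt{n/r}-\xi},
\]
where the upper bound applies when its denominator is positive.
\end{lemma}

\begin{proof}
It suffices to show that all singular values of $\bm L_m$ are within $\xi$ of $\sqrt{n/r}$. The variable $\sqrt{\bm\gamma}$ is the length of a Gaussian vector in $\C^{n+1}$. So two applications of Lemma~\ref{lem:gauss} give $|\sqrt{\bm\gamma}-\sqrt n|\le2.5+t$ and $\|\bGam_0\|\le2.5\sqrt r+t$. The traceless part of $\bGam_0$ has norm at most $2\|\bGam_0\|$. By Lemma~\ref{lem:S}, with probability at least $1-4e^{-t^2/2}$, the singular values of $\bm L_r$ are within $7.5\sqrt r+3t$ of $\sqrt{n/r}$.

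If $m<r$, then $\bm L_m\bm L_m^\dagger$ is a principal submatrix of $\bm L_r\bm L_r^\dagger$, so the same bound holds. If $m>r$, then $\bm L_m$ is $\bm L_r$ with $m-r$ Gaussian rows appended. By a third application of Lemma~\ref{lem:gauss}, these rows form a matrix of norm at most $2.5\sqrt m+t$.
\end{proof}

\subsection{The sharp threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Set $\delta=\eta/50$ and $t=\sqrt{2\kappa}$. The conclusions of Lemma~\ref{lem:sandwich}, and of Lemma~\ref{lem:gauss} for $\bGam$, both hold with probability at least $1-8e^{-\kappa}$. Since $a,M\le\kappa$, on this event we have, for all $j$,
\[
|\sigma_j(\bGam)-\sqrt d|\le\sqrt M+\sqrt{2a}+t\le4\delta\sqrt d,\qquad\xi\le16\sqrt\kappa\le16\delta\sqrt d\cot\theta .
\]
In case (i), $\sqrt{n/r}\le(1-25\delta)\sqrt d\cot\theta$. Therefore
\[
\tan\bth_1^*\ge\frac{1-4\delta}{1-9\delta}\tan\theta>\tan\theta,
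\]
and Theorem~\ref{thm:main} transfers this bound to every algorithm. In case (ii), $\sqrt{n/r}\ge(1+20\delta)\sqrt d\cot\theta$, which gives $\tan\bth_j^*\le\tan\theta$ for all $j$.
\end{proof}

\subsection{Subspaces of any dimension}

We need the order of magnitude of each singular value of a Gaussian matrix. Estimates of this kind go back to Edelman~\cite{Ede88} and Szarek~\cite{Sza91}. We include a proof of the complex rectangular version.

The proof uses two standard facts~\cite{For10}. If $\bGam\in\C^{(p+q)\times p}$ is Gaussian, then the unordered eigenvalues of $\bGam^\dagger\bGam$ have density
\begin{equation}\label{eq:lue}
\frac1{Z_{p,q}}\prod_{i<\ell}(\mu_i-\mu_\ell)^2\prod_i\mu_i^qe^{-\mu_i},\qquad Z_{p,q}=\prod_{i=1}^pi!\,(q+i-1)!\,.
\end{equation}
They also form a determinantal process with a projection kernel, and so $\Var\sum_ih(\bm\mu_i)\le\E\sum_ih(\bm\mu_i)^2$ for bounded real $h$.

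\begin{lemma}\label{lem:sv}
There are constants $c_0,C_0>0$ such that the following holds. Let $\bGam\in\C^{b\times a}$ be Gaussian, let $1\le j\le a$, and suppose $k=b-a+j\ge1$. Set $\omega=(j+k)/\sqrt{a+b}$. Then $c_0\omega\le\sigma_j(\bGam)\le C_0\omega$ with probability at least $0.998$.
\end{lemma}

\begin{proof}
Since $\sigma_j(\Gamma)=\sigma_k(\Gamma^\dagger)$, we may assume $a\le b$. Then $j\le k$ and $\omega=\Theta(k/\sqrt b)$.

\emph{Lower bound.} Delete $j-1$ columns, leaving $p=a-j+1$ columns and $b=p+k-1$ rows. By interlacing, $\sigma_j(\bGam)^2$ is at least the smallest eigenvalue $\bm\mu_{\min}$ in~\eqref{eq:lue} with $q=k-1$. Bounding $(\mu_i-\mu_{\min})^2\le\mu_i^2$ and $e^{-\mu_{\min}}\le1$ gives
\[
\Pr[\bm\mu_{\min}\le y]\le p\cdot\frac{y^k}k\cdot\frac{Z_{p-1,k+1}}{Z_{p,k-1}}=\frac{b!\;y^k}{(p-1)!\,(k!)^2}\le\Big(\frac{e^2by}{k^2}\Big)^k .
\]
This is at most $0.001$ for $y=k^2/(1000e^2b)$.

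\emph{Upper bound.} Append Gaussian columns to obtain a square matrix $\bm X$, and let $\bm\mu_1\le\dots\le\bm\mu_b$ be the eigenvalues of $\bm X^\dagger\bm X$. By interlacing, $\sigma_j(\bGam)^2\le\bm\mu_k$. For $y>0$, set
\[
\bm R=(\bm X^\dagger\bm X+yI)^{-1},\qquad\bm u(y)=y\tr\bm R=\sum_i\frac y{\bm\mu_i+y},\qquad z=\sqrt{by}.
\]
Gaussian integration by parts gives $\E\tr(\bm X\bm R\bm X^\dagger)=\E[\tr\bm R\cdot(b-\tr(\bm X\bm R\bm X^\dagger))]$. Since $\tr(\bm X\bm R\bm X^\dagger)=b-\bm u(y)$, this says
\[
\E[\bm u(y)^2]+y\E\bm u(y)=z^2 .
\]
Together with $\Var\bm u(y)\le\E\bm u(y)$, it implies $z-1-y\le\E\bm u(y)\le z$.

Now consider $\bm N=\bm u(y)-\bm u(4y)/3=\sum_ih(\bm\mu_i)$. The function $h$ satisfies $|h(\mu)|\le y/(\mu+y)\le1$, and $h(\mu)\le0$ for $\mu\ge8y$. So at least $\bm N$ eigenvalues are less than $8y$. Moreover,
\[
\E\bm N\ge z/3-1-y,\qquad\Var\bm N\le z .
\]
Choose $y$ so that $z=Ck$, for a large constant $C$. If $z\le b/12$, then $y\le z/12$. Chebyshev's inequality then gives $\bm N\ge k$ with probability at least $0.999$, in which case $\bm\mu_k\le8C^2k^2/b$. If $z>b/12$, then Lemma~\ref{lem:gauss} gives $\sqrt{\bm\mu_k}\le8\sqrt b\le96Ck/\sqrt b$ with probability at least $0.999$.
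\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
The ranges of $P$ and $Q$ intersect in dimension at least $m+r-d$. So $\theta_j=0$ when $k\le0$.

Suppose $k\ge1$. Since $b-a=d-m-r$ and $a+b=d-|m-r|$, the quantities $k$ and $\omega$ agree with those in Lemma~\ref{lem:sv}. Also $\omega\le\sqrt d$. Set $c=\min(c_0/120,1/2)$, so that $\varepsilon\le1/2$. Apply Lemma~\ref{lem:sandwich} with $t=5$, so that $\xi\le30\sqrt d\le c_0\omega/(4\varepsilon)$. The conclusions of both lemmas hold with probability greater than $0.99$, and we work on this event.

If $\sqrt{n/r}\ge(C_0+c_0)\omega/\varepsilon$, then $\sin\bth_j^*\le\tan\bth_j^*\le\varepsilon$, and $\K_m$ succeeds. If $\sqrt{n/r}\le c_0\omega/(4\varepsilon)$, then $\tan\bth_j^*\ge2\varepsilon$, and so $\sin\bth_j^*>\varepsilon$. In this case Theorem~\ref{thm:main} shows that every algorithm fails on a Haar random input with probability at least $0.99$.
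\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ranks}]
As in~\cite{SSW25}, rounding an estimate to the nearest rank-$r$ projector state at most doubles its error. So we may assume the output is such a state, and take $m=r$. Only the largest $s$ angles can be nonzero.

For $j=r$ and for $j=r-\lfloor s/2\rfloor$, we have $k\ge1$ and $d/2\le j+k\le d$, so $\omega=\Theta(\sqrt d)$. By Theorem~\ref{thm:each}, for $\delta\le c/2$, achieving $\sin\theta_j\le\delta$ costs $\Theta(rd/\delta^2)$ copies for both values of $j$. By~\eqref{eq:dist},
\begin{align*}
\sin\theta_r\le\delta\quad&\Longrightarrow\quad\Dtr\le s\delta/r\ \text{ and }\ \DB^2\le2s\delta^2/r,\\
\sin\theta_{r-\lfloor s/2\rfloor}>\delta\quad&\Longrightarrow\quad\Dtr>s\delta/(2r)\ \text{ and }\ \DB^2>s\delta^2/(2r).
\end{align*}
The claims follow by taking $\delta=\Theta(\varepsilon r/s)$ for trace distance and $\delta=\Theta(\varepsilon\sqrt{r/s})$ for Bures distance.
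\end{proof}

\section{Finding a top eigenvector}

We return to a general state $\rho$, with spectrum $\alpha$ and largest eigenvalue $p=\|\rho\|$. We use two known bounds on weak Schur sampling, which hold uniformly in $d$ and $\alpha$~\cite{OW16,OW17}:
\begin{equation}\label{eq:ow}
\E\blam_1\le pn+O(\sqrt n),\qquad\Pr\big[|\blam_1-\E\blam_1|\ge t\big]\le2e^{-t^2/(8n)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
By Theorem~\ref{thm:ritz}, it suffices to prove the claim about $\K_1$. Let $\bm x=\bra{\bm v}\rho\ket{\bm v}=(\bm U^\dagger\rho\,\bm U)_{11}$. Write $\lambda+ke_1$ for $\lambda$ with $k$ boxes added to its first row. Since $X_{11}^k\Delta_\lambda(X)=\Delta_{\lambda+ke_1}(X)$, Equation~\eqref{eq:avg} gives
\begin{equation}\label{eq:moment}
\E[\bm x^k\mid\blam=\lambda]=\frac{s_{\lambda+ke_1}(\alpha)}{s_\lambda(\alpha)}\cdot\frac{s_\lambda(1^d)}{s_{\lambda+ke_1}(1^d)} .
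\end{equation}
The hypotheses imply $d\to\infty$, $pn=(\tau+o(1))d$, and $\sqrt n=o(d)$.

\emph{The upper tail.} Set $\eta=(dp)^{-1/4}=o(1)$ and $k=\lceil1/(\eta^2p)\rceil=\lceil\eta^2d\rceil=o(d)$. By Pieri's rule, the first ratio in~\eqref{eq:moment} is at most the complete symmetric polynomial $h_k(\alpha)$. With $z=(1+\eta)p$, the generating function of these polynomials gives
\[
h_k(\alpha)\le z^k\prod_i(1-\alpha_i/z)^{-1}\le z^ke^{1/(z-p)}\le(pe^{2\eta})^k .
\]
For the second ratio, Equation~\eqref{eq:dim} gives
\[
\frac{s_{\lambda+ke_1}(1^d)}{s_\lambda(1^d)}\ge\prod_{j=1}^{d-1}\frac{\lambda_1+j+k}{\lambda_1+j}=\prod_{i=1}^k\frac{\lambda_1+d-1+i}{\lambda_1+i}\ge\Big(\frac{\lambda_1+k+d-1}{\lambda_1+k}\Big)^k .
\]
By Markov's inequality, except with probability $e^{-\eta k}\le e^{-1/\eta}$,
\[
\frac{\bm x}p\le e^{3\eta}\cdot\frac{\blam_1+k}{\blam_1+k+d-1}.
\]
By~\eqref{eq:ow}, the right side is at most $\tau/(1+\tau)+o(1)$ with probability $1-o(1)$.

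\emph{The mean.} Write $\lambda^+=\lambda+e_1$. Average~\eqref{eq:moment} over $\lambda$ with $k=1$, and apply~\eqref{eq:dim} followed by Cauchy--Schwarz:
\[
\E\bm x=(n+1)\sum_\lambda\frac{\dim(\lambda)^2\,s_{\lambda^+}(\alpha)}{\dim(\lambda^+)\,(d+\lambda_1)}\ \ge\ (n+1)\cdot\frac{\big(\sum_\lambda\dim(\lambda)\,s_{\lambda^+}(\alpha)\big)^2}{\sum_\lambda\dim(\lambda^+)\,s_{\lambda^+}(\alpha)\,(d+\lambda_1)} .
\]
We have $s_{\lambda^+}(\alpha)\ge p\,s_\lambda(\alpha)$. Indeed, by symmetry we may give the letter $d$ weight $p$, and this letter can be appended to the first row of any semistandard tableau. So the numerator of the last fraction is at least $p^2$. The numbers $\dim(\lambda^+)s_{\lambda^+}(\alpha)$ are probabilities of distinct outcomes of weak Schur sampling on $n+1$ copies. So by~\eqref{eq:ow}, the denominator is at most $d+p(n+1)+O(\sqrt n)$. Hence $\E[\bm x/p]\ge\tau/(1+\tau)-o(1)$.

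Since $0\le\bm x/p\le1$, the bounds on the upper tail and on the mean together imply convergence in probability.
\end{proof}

\end{document}
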